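\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Rk}{R_{\mathrm{keep}}}
\newcommand{\Rr}{R_{\mathrm{rel}}}

\title{The Limits of Selective Classification\\ with Imperfect Pairwise Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A selective classifier sends a fraction $\alpha$ of its data to an expert and labels the rest itself. Vardhan et al.\ proposed choosing this fraction with pairwise queries to the model, analyzed an error-free pairwise oracle, and asked for the optimal algorithm in terms of $\alpha$ or cost. We answer this question in the worst case, for a large iid sample with binary labels and an exact expert. Direct labels have error at most $\delta$ and are no worse than a constant label. Pairwise queries misorder a positive and a negative sample with probability at most $\eps$, and need not be transitive. We determine the limiting minimax selective risk exactly. For balanced classes, pairwise queries lower this risk if and only if $\eps<\delta$. If they may also be used to correct labels, the risk is $\max_{\alpha\le m\le1}(m-\alpha)\min\{1/2,\delta/m,\eps/m^2\}$. The lower bound holds even if every pair is queried, while a constant number of adaptive queries per sample attains it. We also determine the cost of making the queries in $r$ batches. For fixed $r$, matching the optimum with a small extra expert budget $\tau$ takes, in the worst case, $\Theta(1/\tau)$ queries per sample if $r=1$ and $\Theta\big(\sqrt{\log^{(r-1)}(1/\tau)}\big)$ if $r\ge2$.
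\end{abstract}

\section{Introduction}
Selective classification \citep{chow,elyaniv} lets a classifier pass some datapoints to an expert. With a fixed budget for the expert, the aim is to leave as few errors as possible among the remaining datapoints. The usual guide is the classifier's confidence. \citet{source} observed that this guide can be unreliable for in-context learning with large language models (LLMs). Their PairSel algorithms instead ask the model which of two datapoints is more likely to be positive, sort the data by the answers, and choose the rejected set from the sorted list.

Their analysis assumes that every answer agrees with one underlying score. Consider, however, their example of checking whether an SQL query answers a question. When both queries in a pair are correct, there is no right answer to which is more correct, and no reason for the model's answers to be transitive. What a benchmark can measure is how often an incorrect query is preferred to a correct one, together with the error of the direct labels. The case for pairwise queries is that the first error is often the smaller one. This leads to our question: \emph{how much can any algorithm gain from these two error rates, and how many pairwise queries does it need?}

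\subsection{Contributions}
\citet{source} leave open the optimal use of pairwise queries in terms of cost or the rejection rate $\alpha$. We solve the worst-case version of this problem for an exact expert, as the sample size $n$ grows. We treat their protocol, in which accepted datapoints keep their direct labels, and also the protocol in which these labels may be changed.

\textbf{1. Exact Minimax Risk:} We prove a lower bound for all algorithms, and match it up to $o(1)$ with $O(n)$ pairwise queries (Theorem~\ref{thm:main}). This gives a necessary and sufficient condition for pairwise queries to help in the worst case (Corollary~\ref{cor:help}).

\textbf{2. Room for Improvement over PairSel:} Four of the five PairSel rules reject a contiguous window of the sorted list. In the worst case, no such rule beats random rejection, even with an error-free oracle (Proposition~\ref{prop:window}). With direct error $\delta$ its risk is at least $\delta(1-\alpha)-o(1)$, whereas the optimum for that oracle is $(\delta-\alpha)_+$.

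\textbf{3. Optimal Query Cost:} LLM queries are commonly made in batches. With $d$ queries per datapoint in $r$ batches, the optimum can be matched using an extra expert budget of order $1/d$ for $r=1$, of $\exp(-\Theta(d^2))$ for $r=2$, and one exponential smaller for each further batch. None of these rates can be improved in general (Theorem~\ref{thm:rounds}).

\subsection{Related Works}
\paragraph{Selective Classification}
When the label probabilities are known, the rule of \citet{chow} is optimal. \citet{shekhar} give minimax learning rates under a bound on the rejection rate, and \citet{pietraszek} obtains two-threshold abstaining classifiers from the convex hull of a given ROC curve. Our algorithm uses Chow's rule and this hull, in the form of isotonic regression. A recent preprint \citep{boundaries} shows that a perfect ranking can have high selective risk if its decision threshold is misplaced. We ask how high the risk can be when the best possible use is made of the comparisons.

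\paragraph{From ranking error to classification error}
Without rejection, a pairwise error $\eps$ yields a classification error of order $\sqrt\eps$ \citep{shapiro,narasimhan}. The closest earlier result is the sharp square-root bound of \citet[Theorem~12]{xu} for thresholding a score under adversarial comparison noise. Theorem~\ref{thm:main} gives the whole risk--coverage curve, accounts for direct labels, and allows intransitive answers. For intransitive answers, \citet{balcan} showed that sorting by wins at most doubles the pairwise regret, and \citet{ailon} showed that QuickSort preserves the pairwise error in expectation. Lemma~\ref{lem:tree}(a) is a population version of the latter argument. The use of random thresholds to make a loss linear in the AUC appears in \citet{hernandez}.

\paragraph{Pairwise queries in few rounds}
\citet{braverman} showed that one round of $dn$ noiseless comparisons partitions a totally ordered set with $\Theta(n/d)$ mistakes. Our rate for $r=1$ agrees with theirs, and our upper bound extends it to adversarial errors. Iterated logarithms arise in top-$k$ selection with limited adaptivity \citep{agarwal}. To our knowledge, the rates for $r\ge2$ in Theorem~\ref{thm:rounds}, which are square roots of iterated logarithms, are new.

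\medskip\noindent
\textbf{Organization} Section~\ref{sec:setup} defines the problem and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:theory} states and discusses the results, which are proved in Appendix~\ref{sec:proofs}.

\section{Problem Setup}\label{sec:setup}
\textbf{Dataset.} The features $x_1,\dots,x_n$ are iid. Their true labels $y_i\sim\mathrm{Ber}(p^\star(x_i))$ are drawn independently. We name the classes so that $\pi=\Pr[y=1]\le1/2$.

\textbf{Classifier.} The algorithm receives a direct label $\hat y_i\in\{0,1\}$ for each datapoint. We include any randomness of this label in $x_i$. The algorithm may also receive side information that is a function of $x_i$, such as a confidence or an embedding, but nothing is promised about its quality. It has no other access to $x_i$ except through queries.

\begin{definition}[Imperfect Pairwise Oracle]
A query on $(x,x')$ declares $x$ to be above $x'$ with probability $k(x,x')$, using fresh randomness, where $k(x,x')+k(x',x)=1$. The \emph{pairwise error} is $\E[k(x',x)\mid y=1,y'=0]$ for independent $(x,y)$ and $(x',y')$.
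\end{definition}

The condition on $k$ can be enforced by presenting each pair in random order. If the answers follow a score, the pairwise error is one minus its AUC.

\textbf{Annotators.} The algorithm may send at most $\alpha n$ datapoints to an expert, who returns their true labels, as in the experiments of \citet{source}. It may choose these datapoints adaptively. In the \emph{keep} protocol, every other datapoint receives its direct label. In the \emph{relabel} protocol, the algorithm chooses these labels freely.

\textbf{Selective Risk.} The risk is the expected fraction of the $n$ datapoints whose final label is wrong. Let $\cP$ be the class of instances with $\Pr[y=1]=\pi$, $\Pr[\hat y\ne y]\le\delta$, and pairwise error at most $\eps$. All results in Section~\ref{sec:theory} assume
\[
0<\delta\le\pi\le\tfrac12,\qquad 0\le\eps\le\tfrac12,\qquad 0<\alpha<1.
\]
The condition $\delta\le\pi$ says that the direct labels are no worse than the constant label $0$. We write $\iota=\pi(1-\pi)\eps$. Unless stated otherwise, $o(1)$ refers to $n\to\infty$ and is uniform over $\cP$.

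\textbf{Rounds.} An \emph{$(r,d)$-algorithm} makes at most $dn$ pairwise queries in $r$ batches. Each batch is chosen before any of its answers is seen. The expert may be consulted before or after any batch.

\section{Proposed Algorithm}\label{sec:alg}
Our algorithm, CutSel, does not sort the dataset. It builds a few small binary search trees from datapoints that we call pivots. A datapoint descends a tree by moving right when it is declared above the current pivot, and left otherwise. A small pilot sample determines where to cut the resulting order, and each remaining datapoint descends only until its side of the cuts is known.

\begin{algorithm}[H]
\caption{CutSel}
\begin{algorithmic}[1]
\Require Number of trees $K$, tree size $M$, batch sizes $D_1,\dots,D_r$, rate $\alpha'\le\alpha$.
\State Set aside $K$ groups of $M$ pivots and a pilot of $\lceil\sqrt n\rceil$ datapoints. Assign every other datapoint to a uniformly random group.
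\State \textbf{Round 1.} Compare all pairs of pivots within each group, every pilot point with every pivot, and every other datapoint with the first $D_1$ pivots of its group.
\State Insert each group, in order, into a search tree. Lay out its leaves from left to right as subintervals of $[0,1)$, with lengths equal to their pilot frequencies. The interval of a node is the union of those of its leaves. The \emph{score} of a datapoint is a uniform point in the interval of its leaf.
\State Send the pilot to the expert. Apply Lemma~\ref{lem:rule} at rate $\alpha'$ to the pilot law of (score, direct label, true label), averaged over the trees. This gives every datapoint a rule with at most two cuts in the score.
\State \textbf{Rounds $j=2,\dots,r$.} A node is \emph{split} for a datapoint if one of its cuts lies in the interior of the node's interval. A datapoint is \emph{active} if the deepest node it is known to reach is split. Compare each active datapoint with the pivots of the split nodes in its next $D_j$ levels.
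\State Apply its rule to each inactive datapoint, and send the active ones to the expert. Use direct labels for the pivots, and for all unfinished datapoints if a budget runs out.
\end{algorithmic}
\end{algorithm}

The rule in Step 4 fits an isotonic regression of the true label on the score, separately for each direct label, and rejects where the fitted error is largest. In the keep protocol it therefore rejects the lowest-ranked datapoints labeled $1$ and the highest-ranked datapoints labeled $0$.

\section{How Beneficial Can Pairwise Queries Be?}\label{sec:theory}
The hardest instances contain a band of datapoints of mass $m$ whose labels are flipped with probability $\lambda$. For $\lambda\in[0,1/2]$, the contribution of such a band to $\iota$ is
\[
J(\lambda,m)=\frac\lambda4\left(m^2+\frac{(m-2\pi)_+^2}{1-2\lambda}\right),
\]
where $0/0=0$ and $a/0=\infty$ for $a>0$. There may also be a mass $z$ of datapoints whose direct labels are certainly wrong. Call $(\lambda,m,z)\in[0,1]^3$ \emph{admissible} if
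\[
m+z\le1,\qquad \lambda m+z\le\delta,\qquad J(\min\{\lambda,1-\lambda\},m)\le\iota.
\]
Define
\begin{align*}
\Rk(\alpha)&=\max\{\lambda(m+z-\alpha):(\lambda,m,z)\text{ admissible}\},\\
\Rr(\alpha)&=\max\{\lambda(m-\alpha):(\lambda,m,0)\text{ admissible},\ \lambda\le1/2\}.
\end{align*}
We write $R$ for the function that belongs to the protocol under discussion.

\begin{theorem}[Exact Minimax Risk]\label{thm:main}
The following hold in both protocols.
\begin{enumerate}
\item[(a)] There is an instance in $\cP$, with pairwise answers that follow a total order, on which every algorithm has risk at least $R(\alpha)$ for every $n$. This holds even if the algorithm knows the instance, sees the features, and queries all pairs.
\item[(b)] For an absolute constant $d_0$, CutSel has risk at most $R(\alpha)+o(1)$ with at most $d_0n$ pairwise queries, without knowing $\pi,\delta,\eps$. If these are known, a variant achieves the same while choosing its whole rejected set before seeing any expert label.
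\end{enumerate}
\end{theorem}

Thus intransitive answers do not raise the minimax risk. When the parameters are known, adaptive use of the expert does not lower it.

\begin{corollary}[When Pairwise Queries Help]\label{cor:help}
In both protocols, the limiting minimax risk without pairwise queries is $\delta(1-\alpha)$. Moreover, $R(\alpha)<\delta(1-\alpha)$ if and only if
\[
\eps<\frac{\delta}{4\pi(1-\pi)}\left(1+\frac{(1-2\pi)^2}{1-2\delta}\right).
\]
\end{corollary}

For balanced classes the condition is $\eps<\delta$. The intuition that pairwise queries help because they are more accurate than direct ones is then exactly right. For imbalanced classes, they help even when they are somewhat less accurate.

\begin{corollary}[Balanced Classes]\label{cor:bal}
Let $\pi=1/2$ and $m^\star=\min\{1,\max\{2\alpha,\eps/\delta,\sqrt{2\eps}\}\}$. Then
\[
\Rr(\alpha)=\max_{\alpha\le m\le1}(m-\alpha)\min\Big\{\frac12,\frac\delta m,\frac\eps{m^2}\Big\}=
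\begin{cases}
\eps/(4\alpha)&\text{if }m^\star=2\alpha,\\
\delta-\alpha\delta^2/\eps&\text{if }m^\star=\eps/\delta,\\
(\sqrt{2\eps}-\alpha)/2&\text{if }m^\star=\sqrt{2\eps},\\
(1-\alpha)\min\{\delta,\eps\}&\text{if }m^\star=1.
\end{cases}
\]
If $\delta<\alpha\le1/2$, then $\Rk(\alpha)\sim\eps/(4(\alpha-\delta))$ as $\eps\to0$.
\end{corollary}

As $\alpha\to0$, the third case gives the classical square-root bound. The first case shows that an expert budget of order $\sqrt\eps$ makes the risk linear in $\eps$. For example, with $\delta=0.2$, $\eps=0.05$ and $\alpha=0.3$, pairwise queries and relabeling lower the minimax risk from $14\%$ to about $4.2\%$. In the keep protocol, a part $\delta$ of the budget is in effect spent on correcting direct labels that are already known to be wrong.

We now compare these values with PairSel-Middle, Max-Entropy, Max-Presence and kNN, each of which rejects a contiguous window.

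\begin{proposition}[Window Rules]\label{prop:window}
\begin{enumerate}
\item[(a)] Consider any rule that sorts the data using only pairwise answers, rejects a contiguous window, and keeps the other direct labels. There is an instance with pairwise error $0$ on which its risk is at least $\delta(1-\alpha)-O(n^{-1/2})$, even if the window is chosen with knowledge of all true labels. In contrast, $\Rk(\alpha)=(\delta-\alpha)_+$ when $\eps=0$.
\item[(b)] Let $\pi=1/2$ and $\alpha^2+\eps\le1$. Suppose that PairSel-Middle is modified to label each accepted datapoint by its side of the window. Its worst-case risk is at least $\sqrt{\alpha^2+\eps}-\alpha-o(1)$.
\end{enumerate}
\end{proposition}

For $\alpha\le1/2$ and $\eps\to0$, the bound in (b) is asymptotically twice the optimum, because errors can sit just outside a fixed window.

Finally, we turn to cost. Let $\exp^{(j)}$ and $\log^{(j)}$ denote $j$-fold iterates, and set
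\[
\beta_1(d)=\frac1d,\qquad \beta_r(d)=\frac1{\exp^{(r-1)}(d^2)}\quad(r\ge2).
\]
Let $\alpha_0=\delta$ in the keep protocol and $\alpha_0=0$ in the relabel protocol. When $\eps=0$, we have $R(\alpha)=0$ exactly when $\alpha\ge\alpha_0$.

\begin{theorem}[Rounds and Queries]\label{thm:rounds}
There are absolute constants $c,d_0>0$ such that the following hold in both protocols, for every fixed $r\ge1$.
\begin{enumerate}
\item[(a)] Let $d\ge1$. There is an instance in $\cP$ with pairwise error $0$ on which every $(r,d)$-algorithm has risk at least $\pi\delta\,(\alpha_0+\beta_r(16d)-\alpha)$ for every $n$.
\item[(b)] Let $d\ge d_0$ and $\beta=\beta_r(cd)$. CutSel can be run as an $(r,d)$-algorithm with risk at most $R((\alpha-\beta)_+)+(\beta-\alpha)_++o(1)$.
\end{enumerate}
\end{theorem}

By (b), batching costs at most $\beta_r(cd)$ in expert budget, for every $\eps$. By (a), it costs at least $\beta_r(16d)$ when $\eps=0$. To keep this cost below a small $\tau$, the numbers of queries per datapoint that are necessary and sufficient for $r=1,2,3,\dots$ are therefore
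\[
\Theta(1/\tau),\qquad\Theta\big(\sqrt{\log(1/\tau)}\big),\qquad\Theta\big(\sqrt{\log\log(1/\tau)}\big),\qquad\dots
\]
The square root comes from two different obstacles. In the first round, the algorithm does not know which pivots are near the class boundary, so a fraction of about $1/d$ remains undecided. In the second round, these datapoints can receive about $d^2$ queries each. But if comparisons within a class are arbitrary, each query settles a label with only constant probability.

\section{Conclusion}
For an exact expert and large samples, we found the lowest selective risk that can be guaranteed from the error rates of direct and pairwise queries. We also found, up to a constant factor, the worst-case number of pairwise queries needed to approach it in a given number of rounds. We have not optimized $d_0$ or the rate of convergence in $n$, and we make no empirical claims. The best value of $d_0$ and the extension to a noisy expert remain open.

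\begin{thebibliography}{99}
\bibitem[Agarwal et al.(2017)]{agarwal} A.~Agarwal, S.~Agarwal, S.~Assadi and S.~Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. \emph{COLT}, 2017.
\bibitem[Ailon and Mohri(2008)]{ailon} N.~Ailon and M.~Mohri. An efficient reduction of ranking to classification. \emph{COLT}, 2008. arXiv:0710.2889.
\bibitem[Balcan et al.(2008)]{balcan} M.-F.~Balcan, N.~Bansal, A.~Beygelzimer, D.~Coppersmith, J.~Langford and G.~Sorkin. Robust reductions from ranking to classification. \emph{Machine Learning}, 72, 2008.
\bibitem[Braverman et al.(2016)]{braverman} M.~Braverman, J.~Mao and S.~M.~Weinberg. Parallel algorithms for select and partition with noisy comparisons. \emph{STOC}, 2016.
\bibitem[Chow(1970)]{chow} C.~K.~Chow. On optimum recognition error and reject tradeoff. \emph{IEEE Transactions on Information Theory}, 16, 1970.
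\bibitem[Decision Boundaries(2026)]{boundaries} \emph{Decision boundaries and selective risk in reasoning verification}. Preprint, arXiv:2612.50972.
\bibitem[El-Yaniv and Wiener(2010)]{elyaniv} R.~El-Yaniv and Y.~Wiener. On the foundations of noise-free selective classification. \emph{JMLR}, 11, 2010.
\bibitem[Hern\'andez-Orallo et al.(2012)]{hernandez} J.~Hern\'andez-Orallo, P.~Flach and C.~Ferri. A unified view of performance metrics: translating threshold choice into expected classification loss. \emph{JMLR}, 13, 2012.
\bibitem[Narasimhan and Agarwal(2013)]{narasimhan} H.~Narasimhan and S.~Agarwal. On the relationship between binary classification, bipartite ranking, and binary class probability estimation. \emph{NIPS}, 2013.
\bibitem[Pietraszek(2005)]{pietraszek} T.~Pietraszek. Optimizing abstaining classifiers using ROC analysis. \emph{ICML}, 2005.
\bibitem[Shapiro(1999)]{shapiro} J.~H.~Shapiro. Bounds on the area under the ROC curve. \emph{Journal of the Optical Society of America A}, 16, 1999.
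\bibitem[Shekhar et al.(2019)]{shekhar} S.~Shekhar, M.~Ghavamzadeh and T.~Javidi. Binary classification with bounded abstention rate. arXiv:1905.09561, 2019.
\bibitem[Vardhan et al.(2026)]{source} H.~Vardhan, S.~Choudhary, N.~Modani and A.~Mazumdar. Improving selective classification with pairwise queries for binary classification. arXiv:2605.30615, 2026.
\bibitem[Xu et al.(2017)]{xu} Y.~Xu, H.~Zhang, A.~Singh, K.~Miller and A.~Dubrawski. Noise-tolerant interactive learning from pairwise comparisons. arXiv:1704.05820, 2017.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}
The formulas for $R$ make sense for all $\pi,\delta,\alpha\in[0,1]$ and $\iota\ge0$. Since $J$ is lower semicontinuous in $(\lambda,m,\pi)$, compactness shows that the maxima are attained and that $R$ is upper semicontinuous in $(\pi,\delta,\iota)$. Also, $R$ is nonnegative, nondecreasing in $\delta$ and $\iota$, and $1$-Lipschitz in $\alpha$.

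Primes denote independent copies. For a score $s$ that is uniform on $[0,1]$, let $I(s)=\Pr[y=1,y'=0,s<s']$. Subtracting $\Pr[y=y'=1,s<s']=\pi^2/2$ from $\Pr[y=1,s<s']$ gives
\begin{equation}\label{eq:linear}
I(s)=\pi-\pi^2/2-\E[ys].
\end{equation}
For a random variable $\eta\in[0,1]$, let
\[
I^\star(\eta)=\tfrac12\E\min\{\eta(1-\eta'),\,\eta'(1-\eta)\}.
\]
If $\eta$ is the conditional probability of $y=1$ given some observation, then every uniform score computed from that observation and independent randomness has $I(s)\ge I^\star(\eta)$. Equality holds if $\eta$ is a nondecreasing function of $s$. The integrand is concave in each argument, so a mean-preserving spread of $\eta$ does not increase $I^\star$.

Suppose that $\eta$ has mass $a$ at $\lambda\in(0,1/2]$, mass $b$ at $1-\lambda$, and its remaining mass on $\{0,1\}$. With $m=a+b$,
\begin{equation}\label{eq:four}
I^\star(\eta)=\tfrac12\lambda(1-\lambda)(a^2+b^2)+\lambda^2ab=\tfrac\lambda4\big(m^2+(1-2\lambda)(a-b)^2\big).
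\end{equation}
If $\E\eta=\pi$, then $P:=\lambda a+(1-\lambda)b\le\pi$, and so $(1-2\lambda)(a-b)=m-2P\ge m-2\pi$. Hence
\begin{equation}\label{eq:J}
I^\star(\eta)\ge J(\lambda,m).
\end{equation}

\begin{lemma}[Two Cuts Suffice]\label{lem:rule}
Let $(s,\hat y,y)$ have a density that is piecewise constant in $s$, with $s$ uniform on $[0,1]$. Suppose that $\Pr[y=1]=\pi$, $\Pr[\hat y\ne y]\le\delta$ and $I(s)\le\iota$, with no restriction on $\pi$ and $\delta$. For each protocol and each $\alpha\in[0,1)$, there is a rule that rejects with probability $\alpha$ and has risk at most $R(\alpha)$. Given $\hat y$ and one independent random bit, its action is a step function of $s$ with at most two cuts, located at breakpoints of the density.
\end{lemma}

\begin{proof}
For each value of $\hat y$, take the isotonic regression of $y$ on $s$. It pools the pieces of the density into intervals, called blocks, with two standard properties. The block means $\eta=\Pr[y=1\mid\hat y,\text{block}]$ increase from left to right, and every initial segment of a block has label mean at least that of the block.

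By the second property, $y$ and $s$ have nonpositive covariance given $\hat y$ and the block. Redraw the score from its law given $\hat y$ and the block, independently of $y$, and call the result $\tilde s$. It is uniform, and $\E[y\tilde s]\ge\E[ys]$. By \eqref{eq:linear},
\[
I^\star(\eta)\le I(\tilde s)\le I(s)\le\iota.
\]

An accepted datapoint receives $\hat y$ in the keep protocol and $\one\{\eta>1/2\}$ in the relabel protocol. Its conditional error is $e=|\eta-\hat y|$ or $e=\min\{\eta,1-\eta\}$, respectively, and $\E e\le\delta$ in both cases. Choose a value $\lambda$ of $e$ with $\Pr[e>\lambda]\le\alpha\le\Pr[e\ge\lambda]$. According to a biased bit, reject either $\{e>\lambda\}$ or $\{e\ge\lambda\}$, so that the rejection probability is $\alpha$. Monotonicity of $\eta$ gives at most two cuts. The risk is
\[
\E\min\{e,\lambda\}-\lambda\alpha.
\]
This is zero if $\lambda=0$, so assume $\lambda>0$.

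In the relabel protocol, $\lambda\le1/2$. Round $\eta$ randomly to its two neighbors in $\{0,\lambda,1-\lambda,1\}$, preserving its mean, and let $m$ be the resulting mass on $\{\lambda,1-\lambda\}$. The function $\min\{\eta,1-\eta,\lambda\}$ is affine between neighbors, so $\lambda m=\E\min\{e,\lambda\}\le\delta$. Rounding does not increase $I^\star$, so \eqref{eq:J} gives $J(\lambda,m)\le\iota$. Thus $(\lambda,m,0)$ is admissible, and the risk is $\lambda(m-\alpha)\le\Rr(\alpha)$.

In the keep protocol, round $e$ in the same way to $\{0,\lambda,1\}$. Let $m$ and $z$ be the resulting masses at $\lambda$ and $1$, taking $m=0$ if $\lambda=1$. Then $\E\min\{e,\lambda\}=\lambda(m+z)$ and $\lambda m+z=\E e\le\delta$. Given $\hat y$, the variable $\eta$ is affine in $e$. The rounding is therefore a mean-preserving spread of $\eta$, with mass $m$ on $\{\lambda,1-\lambda\}$ and the rest on $\{0,1\}$. By \eqref{eq:J}, $(\lambda,m,z)$ is admissible, and the risk is $\lambda(m+z-\alpha)\le\Rk(\alpha)$.
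\end{proof}

Next, consider a search tree grown from iid pivots. Given the tree, let $\mu_v$ be the sub-probability law of a fresh datapoint on the event that it reaches node $v$, and let $|v|$ be its mass. The next pivot lands in leaf $v$ with probability $|v|$, and then has law $\mu_v/|v|$. Laying out the leaves with lengths $|v|$ assigns every node a half-open \emph{true interval} in $[0,1)$. A uniform point in the true interval of a datapoint's leaf is its \emph{true score}. Given the tree, this score is uniform.

\begin{lemma}[Random Search Trees]\label{lem:tree}
For every instance in $\cP$ and every $t\in[0,1)$, the following hold.
\begin{enumerate}
\item[(a)] After $M$ pivots, the true score satisfies $\E I(s)\le\iota+16/M$, where the expectation is over the tree.
\item[(b)] After $D$ pivots, the leaf whose true interval contains $t$ has expected mass at most $16/D$. If insertion continues indefinitely, its descendant $h$ levels lower that contains $t$ has expected mass at most $(16/D)e^{-h/16}$.
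\end{enumerate}
\end{lemma}

\begin{proof}
We start with (b). Let $\nu=\mu_v/|v|$. A pivot $u$ at $v$ sends a fraction $f(u)=\int k(u,x)\,d\nu(x)$ to the left. For $U=\{f<1/8\}$, the identity $k(u,x)+k(x,u)=1$ gives
\[
\nu(U)^2/2=\iint_{U\times U}k\,d\nu\,d\nu\le\nu(U)/8,
\]
so $\nu(U)\le1/4$. Similarly, $\nu\{f>7/8\}\le1/4$. The larger child of $v$ therefore has expected mass at most $\frac{15}{16}|v|$.

Let $W_D$ be the mass of the leaf containing $t$ after $D$ pivots, and let $a_D=\E W_D$. The next pivot enters this leaf with probability $W_D$, so
\[
a_{D+1}\le a_D-\E[W_D^2]/16\le a_D-a_D^2/16.
\]
Hence $1/a_{D+1}\ge1/a_D+1/16$, and $a_D\le16/D$. Each further level multiplies the expected mass by at most $15/16\le e^{-1/16}$.

For (a), we follow \citet{ailon}. Given the tree, let $L$ be the probability that $y=1$, $y'=0$, and one of the following occurs: $x$ lands to the left of $x'$, or they share a leaf and a query declares $x'$ above $x$. For the empty tree, $L\le\iota$. Write $\mu_v=\mu_v^1+\mu_v^0$ according to the true label. Inserting $u$ at $v$ changes $L$ by
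\[
\iint\big[k(x,x')k(x',u)k(u,x)-k(x',x)k(u,x')k(x,u)\big]\,d\mu_v^1(x)\,d\mu_v^0(x').
\]
The integrand changes sign when any two of its three arguments are exchanged. Integrating $u$ against either $\mu_v^1$ or $\mu_v^0$ thus gives zero, and $\E L\le\iota$ at all times. Finally, $I(s)\le L+\sum_{\text{leaves}}|v|^2$, and the last sum has expectation at most $16/M$ by integrating (b) over $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}
Let $(\lambda,m,z)$ attain $R(\alpha)$, and put $\ell=\min\{\lambda,1-\lambda\}$ and $P=\min\{m/2,\pi\}$. Choose $a,b\ge0$ with
\[
a+b=m,\qquad(1-2\ell)(a-b)=(m-2\pi)_+.
\]
For $\ell<1/2$ this is possible because $\ell m\le\delta\le\pi$. For $\ell=1/2$, admissibility forces $m\le2\pi$, and we take $a=b$. In both cases $\ell a+(1-\ell)b=P$.

Let $x$ be uniform on $[0,1]$, and let the oracle compare the values of $x$. Let $p^\star$ take the values $0,\ell,1-\ell,1$ on consecutive intervals of lengths
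\[
1-\pi-(m-P),\qquad a,\qquad b,\qquad\pi-P.
\]
These lengths are nonnegative, and $\Pr[y=1]=\pi$. By \eqref{eq:four}, or trivially if $\ell=0$, we have $I(x)=J(\ell,m)\le\iota$. On the two middle intervals, choose $\hat y$ so that its conditional error $e(x)$ is $\lambda$. On the outer intervals, make $\hat y$ wrong on a set of measure $z$ and correct elsewhere. The direct error is $\lambda m+z\le\delta$, so the instance is in $\cP$. In the relabel protocol, $z=0$ and $\lambda\le1/2$, so no other label has conditional error below $e(x)$.

Fix $i$, and condition on all features, the algorithm's randomness, and all true labels except $y_i$. This determines whether $i$ is sent to the expert, and its final label if it is not. Hence
\[
\Pr[i\text{ is mislabeled}]+\lambda\Pr[i\text{ is sent}]\ge\E\min\{e(x),\lambda\}=\lambda(m+z).
\]
Averaging over $i$ shows that the risk is at least $\lambda(m+z-\alpha)$.\qed

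\subsection{Proofs of Theorems~\ref{thm:rounds}(b) and~\ref{thm:main}(b)}
\paragraph{Choice of batch sizes.}
Set $D_1=\lfloor d/4\rfloor$ and $w_1=16/D_1$. For $j\ge2$, set
\[
D_j=\Big\lfloor\frac{d}{200\cdot2^jw_{j-1}}\Big\rfloor,\qquad w_j=w_{j-1}e^{-D_j/16}.
\]
The numbers $q_j=1/(2^jw_j)$ satisfy $q_1\ge d/256$ and $q_j=\frac12q_{j-1}\exp(\lfloor dq_{j-1}/400\rfloor/16)$. For a small absolute $c$, a large absolute $d_0$, and $d\ge d_0$, it follows that $q_1\ge50cd$, $q_2\ge50\exp(c^2d^2)$, and $q_j\ge50\exp(q_{j-1})$ for $j\ge3$. Therefore
\begin{equation}\label{eq:schedule}
50w_r\le\beta_r(cd)=\beta,\qquad D_1+\sum_{j=2}^r2D_j\cdot50w_{j-1}\le d/2.
\end{equation}
We run CutSel with $\alpha'=(\alpha-\beta)_+$.

\paragraph{The trees and the pilot.}
Fix $0<\gamma\le w_r/20$ and $M\ge\max\{D_1,16/\gamma\}$. The \emph{stage-$1$ nodes} of a tree are its leaves after $D_1$ insertions. The \emph{stage-$j$ nodes} are reached from stage-$(j-1)$ nodes by descending $D_j$ levels, stopping early at a leaf. By Lemma~\ref{lem:tree}(b), the stage-$j$ node whose true interval contains a given point has expected mass at most $w_j+16/M$.

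Choose $K$ large in terms of $r$ and $\gamma$, and then $n$ large. By Hoeffding's inequality, the following hold with probability at least $1-\gamma$, for every instance.
\begin{enumerate}
\item[(i)] For the true scores, the average of $I(s)$ over the trees is at most $\iota+2\gamma$.
\item[(ii)] For every $j\le r$ and every grid point $t\in\gamma\mathbb Z\cap[0,1)$, the stage-$j$ node whose true interval contains $t$ has average mass at most $w_j+2\gamma$ over the trees.
\item[(iii)] In every tree, the pilot law of $(\text{leaf},\hat y,y)$ is within $\gamma$ of the true law in total variation.
\end{enumerate}
Condition on trees and a pilot with these properties. The remaining datapoints are iid, and we imagine their full descents to be drawn in advance.

\paragraph{Risk of the rule.}
By (iii), the endpoints of the algorithm's intervals are within $\gamma$ of the true endpoints. Under the pilot law, the algorithm's score is uniform, the prior is within $\gamma$ of $\pi$, and the direct error is at most $\delta+\gamma$. By (i) and \eqref{eq:linear}, this law has $I(s)\le\iota+O(\gamma)$. Lemma~\ref{lem:rule}, upper semicontinuity and (iii) now show that the rule rejects a fresh datapoint with probability at most $\alpha'+\gamma$, and has risk at most $R(\alpha')+\omega(\gamma)$. Here $\omega(\gamma)\to0$ as $\gamma\to0$, uniformly over $\cP$. An inactive datapoint almost surely receives the action that it would receive after a full descent.

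\paragraph{Number of active datapoints.}
There are at most eight cuts, two for each value of $\hat y$ and of the random bit. In each tree, a cut $t$ splits at most one stage-$j$ node, and the true interval of that node meets $[t-\gamma,t+\gamma]$. Either this interval is shorter than $\gamma$, or it contains one of the at most five grid points in $[t-2\gamma,t+2\gamma]$. By (ii), a datapoint is active after round $j$ with probability at most
\[
8\big(\gamma+5(w_j+2\gamma)\big)\le45w_j.
\]
So with probability $1-o(1)$, at most $50w_jn$ datapoints are active after round $j$, for all $j\le r$.

The nodes split by one cut form a path, so an active datapoint needs at most $2D_j$ queries in round $j$. By \eqref{eq:schedule}, the algorithm makes at most $dn/2+o(n)$ queries, and at most $\beta n$ datapoints are active at the end. The number of requests to the expert is at most $(\alpha'+\gamma+\beta+o(1))n$ with probability $1-o(1)$. Requests beyond the budget thus add at most $(\beta-\alpha)_++\gamma+o(1)$ to the risk. In total, the risk is at most
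\[
R(\alpha')+(\beta-\alpha)_++\omega(\gamma)+2\gamma+o(1).
\]
Letting $\gamma\to0$ slowly with $n$ proves Theorem~\ref{thm:rounds}(b). The bound obtained is at most $R(\alpha)+\beta+o(1)$. Taking $d=d_0$ and letting $r\to\infty$ slowly proves the first claim of Theorem~\ref{thm:main}(b). None of these choices depends on $\pi,\delta,\eps$.

\paragraph{Removing expert feedback.}
Suppose that $\pi,\delta,\eps$ are known, and leave the pilot unlabeled. It still gives an empirical law of $(\text{tree},\text{leaf},\hat y)$. Consider a game on this law. One player chooses a mixture of rules with rejection probability at most $\alpha'$, where each rule has at most two cuts for each $\hat y$, all at interval endpoints. The other player assigns a probability of $y=1$ to each triple, subject to
\[
|\E y-\pi|\le C\gamma,\qquad\Pr[\hat y\ne y]\le\delta+C\gamma,\qquad\E[ys]\ge\pi-\pi^2/2-\iota-C\gamma.
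\]
For a suitable absolute $C$, (i) and (iii) imply that the true conditional probabilities are feasible. Both strategy sets are polytopes, and the risk is bilinear. Against every feasible assignment, Lemma~\ref{lem:rule} supplies a mixture with risk at most $R(\alpha')+\omega(\gamma)$, after enlarging $\omega$. By the minimax theorem, one mixture achieves this against all of them. Let each datapoint draw its own rule from this mixture. The bound on the probability of being active holds for every choice of cuts, so the rest of the proof is unchanged.\qed

\subsection{Proof of Theorem~\ref{thm:rounds}(a)}
\paragraph{The instance.}
Let $x=(y,\hat y,b)$, with no side information. Here $y\sim\mathrm{Ber}(\pi)$, the label $\hat y$ is $y$ flipped independently with probability $\delta$, and $b\sim\mathrm{Ber}(1/(4d))$ is independent of both. The oracle orders the pairs $(y,b)$ as
\[
(0,0)<(0,1)<(1,1)<(1,0)
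\]
and breaks ties by a fair coin. Its pairwise error is $0$. We give each query two independent coins, one for a tie between positives and one for a tie between negatives.

\paragraph{Hidden datapoints.}
A query involving $i$ in round $1$ \emph{hides} $i$ if the other datapoint has $b=0$. A query involving $i$ in a later round hides $i$ if its positive coin puts $i$ below and its negative coin puts $i$ above. If $b_i=1$, the answer to a query that hides $i$ does not depend on $y_i$: it places $i$ above a negative opponent and below a positive one.

Let $V_j$ be the set of $i$ with $b_i=1$ that are hidden by all their queries in rounds $1,\dots,j$, ignoring queries made after $i$ is sent to the expert. Let $v_j=\E|V_j|/n$. Write $\deg_j(i)$ for the number of round-$j$ queries involving $i$, so that $\sum_i\deg_j(i)\le2dn$.

The first batch is independent of the bits $b_i$, because direct and expert labels are. By Jensen's and Bernoulli's inequalities,
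\[
v_1\ge\frac1{4d}\Big(1-\frac1{4d}\Big)^{2d}\ge\frac1{8d}.
\]
For $j\ge2$, the coins of round $j$ are independent of $V_{j-1}$ and of the batch. Conditionally on these, the expected size of $V_j$ is at least
\[
\sum_{i\in V_{j-1}}4^{-\deg_j(i)}\ge|V_{j-1}|\,16^{-dn/|V_{j-1}|}.
\]
The function $v\mapsto v16^{-d/v}$, extended by $0$ at $0$, is convex. Hence $v_j\ge v_{j-1}16^{-d/v_{j-1}}$. The numbers $X_j=d/v_j\ge1$ thus satisfy $8X_1\le64d^2$ and
\[
8X_j\le8X_{j-1}16^{X_{j-1}}\le\exp(8X_{j-1}).
\]
So $8X_r\le\exp^{(r-1)}(64d^2)$. Together with the bound on $v_1$, this gives $v_r/2\ge\beta_r(16d)$ for every $r\ge1$.

\paragraph{From hidden datapoints to risk.}
Put $\lambda=\pi\delta$. Since $\delta\le\pi\le1/2$, Bayes' rule gives $e_i:=\Pr[y_i\ne\hat y_i\mid\hat y_i]\in[\lambda,1/2]$. Condition on all direct labels, all bits $b$, all coins, the algorithm's randomness, and all true labels except $y_i$. The runs with $y_i=0$ and $y_i=1$ agree as long as $b_i=1$, all queries involving $i$ hide it, and $i$ has not been sent to the expert. The conditioning therefore determines whether $i\in V_r$. On that event, it also determines whether $i$ is sent, and its final label if it is not. The conditional probability of $y_i\ne\hat y_i$ is still $e_i$.

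Let $Z_i=\one\{i\text{ is mislabeled}\}+\lambda\one\{i\text{ is sent}\}$. In the relabel protocol, the conditional mean of $Z_i$ is at least $\lambda$ when $i\in V_r$. Averaging over $i$ gives $\text{risk}+\lambda\alpha\ge\lambda v_r$.

In the keep protocol, $Z_i-\lambda\one\{\hat y_i\ne y_i\}$ is always nonnegative. When $i\in V_r$, its conditional mean is $\lambda(1-e_i)$ if $i$ is sent and $(1-\lambda)e_i$ otherwise. Both are at least $\lambda/2$, so $\text{risk}+\lambda\alpha-\lambda\delta\ge\lambda v_r/2$.

In both protocols, the risk is at least $\lambda(\alpha_0+v_r/2-\alpha)$.\qed

\subsection{Proofs of Corollaries~\ref{cor:help} and~\ref{cor:bal} and Proposition~\ref{prop:window}}
\paragraph{Proof of Corollary~\ref{cor:help}.}
Random rejection has risk at most $\delta(1-\alpha)+o(1)$. For the converse, take the law of $(\hat y,y)$ built from $(\delta,1,0)$ in the proof of Theorem~\ref{thm:main}(a). Let $x=(\hat y,y)$, with no side information and an oracle that compares true labels. This instance is in $\cP$. Given $\hat y$, the best label has error $\delta$, so the same proof gives risk at least $\delta(1-\alpha)$ for algorithms that make no pairwise queries.

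Every admissible triple satisfies
\[
\lambda(m+z-\alpha)\le(1-\alpha)\lambda(m+z)\le(1-\alpha)(\lambda m+z)\le(1-\alpha)\delta.
\]
Equality holds throughout exactly for $(\lambda,m,z)=(\delta,1,0)$. So $R(\alpha)<\delta(1-\alpha)$ if and only if this triple is not admissible, that is, $\iota<J(\delta,1)$.\qed

\paragraph{Proof of Corollary~\ref{cor:bal}.}
For $\pi=1/2$ and $\lambda\le1/2$, the constraint on $J$ reads $\lambda m^2\le\eps$. Maximizing over $\lambda$ gives the first formula. The functions $(m-\alpha)/2$ and $\delta(m-\alpha)/m$ increase in $m$. The function $\eps(m-\alpha)/m^2$ increases up to $2\alpha$ and then decreases, and it is the smallest of the three once $m\ge\max\{\eps/\delta,\sqrt{2\eps}\}$. Hence $m^\star$ is a maximizer, and substitution gives the four cases.

In the keep protocol, the objective is at most $\lambda((1-\lambda)m-(\alpha-\delta))$. If it is positive, then both $m$ and $1-\lambda$ exceed $\alpha-\delta$. For $\eps<(\alpha-\delta)^3$, admissibility then forces $\lambda\le1/2$ and $\lambda\le\eps/m^2$, so the objective is at most $\eps/(4(\alpha-\delta))$. For small $\eps$, the choice $m=2(\alpha-\delta)$, $\lambda=\eps/m^2$, $z=\delta-\lambda m$ is admissible and attains this value up to $O(\eps^2)$.\qed

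\paragraph{Proof of Proposition~\ref{prop:window}.}
For (a), let $\hat y$ be $y$ flipped independently with probability $\delta$, and let the oracle compare true labels, breaking ties by a coin. Up to tie-breaking, this is the exact oracle of \citet{source} for a labeling function with values $\delta$ and $1-\delta$. The sorted list is independent of the flips, so the flips are iid in list order. By Doob's maximal inequality, the largest number of flips in a window of length at most $\alpha n$ has expectation at most $\delta\alpha n+O(\sqrt n)$. This gives the lower bound. When $\eps=0$, admissibility forces $m=0$ or $\lambda\in\{0,1\}$, so $\Rk(\alpha)=(\delta-\alpha)_+$.

For (b), let $x$ be uniform on $[0,1]$, let the oracle compare the values of $x$, and put $h=(\sqrt{\alpha^2+\eps}-\alpha)/2$. Let $y=\one\{x>1/2\}$, flipped where $\alpha/2\le|x-1/2|\le\alpha/2+h$, and let $\hat y=y$. By \eqref{eq:linear}, $I(x)=\alpha h+h^2=\eps/4$, so the instance is in $\cP$. The middle window converges to $\{|x-1/2|\le\alpha/2\}$, and every flipped datapoint outside it is mislabeled. The risk therefore converges to $2h$.\qed

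\end{document}
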